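# Interpolant Existence in Hybrid XPath with Data Is Undecidable, and Tower-Complete When All Nominals Are Shared

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how hard it is to decide whether an implication of Hybrid XPath with Data ($\mathrm{HXPath_D}$) has a Craig interpolant. Satisfiability for this logic is in NExpTime, but interpolant existence is undecidable, and in fact $\Sigma^0_1$-complete. This holds with one modality, one data comparison, and a single nominal, which occurs on only one side of the implication. If the two sides have the same nominals, the problem is decidable and Tower-complete, and the lower bound needs no nominals. If, in addition, there are no inequality tests, every valid implication has an interpolant. One unshared nominal on each side makes the problem undecidable for this fragment too. Finally, interpolant existence is undecidable over finite data trees for nominal-free downward XPath with the descendant axis, union, and equality and inequality tests.

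## 1 Introduction

Query languages for semi-structured data combine navigation with comparisons between data values. Data-aware modal logics isolate this combination. They extend modal logic with formulas $\langle\alpha=\beta\rangle$ and $\langle\alpha\neq\beta\rangle$, which say that two paths end in equal, or in different, values. The logic $\mathrm{HXPath_D}$ also has nominals, which act as keys for nodes, and jumps to the nodes they name.

Much of the basic theory of these logics is in place. Downward XPath with data is decidable [9], has a notion of bisimulation [10, 1], and has been axiomatized for the child axis [2]. Areces and Fervari axiomatized $\mathrm{HXPath_D}$ and proved it decidable [5]. Areces, Cassano, Dutto and Fervari then gave it a sequent calculus $\mathbf G$ [4].

A classical use of a sequent calculus is to turn a proof of $\varphi\to\psi$ into an interpolant. In databases, this is how a proof becomes a reformulation of a query over a restricted vocabulary [7]. We ask when interpolants exist in data-aware logics, and whether their existence can be recognized. To our knowledge, this has not been investigated.

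Without data the answers are known. Basic hybrid logic lacks Craig interpolation [3], but has it when all nominals are shared [8]. In general, interpolant existence is coNExpTime-complete [6], and interpolants of doubly exponential size suffice [11]. Undecidability is known for uniform interpolants in hybrid logic [11], and for Craig interpolants in two-variable logics with two equivalence relations [18]. It is also known for separating graded modal formulas with converse and nominals by formulas without counting [13].

We show that a single data comparison changes these answers. Call a nominal *hidden* if it occurs on only one side of an implication. For every non-empty finite choice of modalities and comparisons, we obtain the following classification of interpolant existence.

| | No hidden nominals | Hidden nominals allowed |
|---|---|---|
| Equality tests only | every valid implication has an interpolant (Thm. 10) | $\Sigma^0_1$-complete (Thm. 14) |
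| Equality and inequality tests | Tower-complete (Thm. 26) | $\Sigma^0_1$-complete (Thm. 14) |

The undecidability proof uses only forward navigation and one equivalence relation. It needs no converse, counting, transitive closure, universal modality, or jump. It follows that no algorithm can take a derivation in $\mathbf G$ and either produce an interpolant or correctly report that there is none. The construction behind the Tower lower bound also gives undecidability for downward XPath with the descendant axis over finite data trees, without nominals (Thm. 28).

The lower bounds share one idea. By comparing values, a node can attach tags to nodes below it. These tags are visible from above, but the tagged nodes cannot see them. We use tags to force nodes with conflicting properties to be indistinguishable in the shared vocabulary. Using one formula to force indistinguishability in models of the other is a technique from [6, 18]. The tags, and the reductions built on them, are new.

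**Outline.** Sec. 2 recalls the logic, and Sec. 3 gives a criterion for the absence of interpolants. Sec. 4 proves the interpolation theorem. Sec. 5 proves undecidability. Secs. 6 and 7 give the lower and upper bounds for shared nominals. Sec. 8 treats the descendant axis, and Sec. 9 concludes.

## 2 Hybrid XPath with Data

Let $\mathsf{Prop}$ and $\mathsf{Nom}$ be countably infinite sets of propositions and nominals. Let $\mathsf{Mod}$ and $\mathsf{Cmp}$ be finite non-empty sets of modalities and comparisons.

**Definition 1.** The *path expressions* and the *node expressions*, or *formulas*, of $\mathrm{HXPath_D}$ are given by
$$\alpha,\beta ::= \mathsf a \mid i{:} \mid \varphi? \mid \alpha\beta,\qquad
\varphi,\psi ::= p\mid i\mid \bot\mid \varphi\to\psi\mid \langle\alpha=_{\mathsf c}\beta\rangle\mid\langle\alpha\neq_{\mathsf c}\beta\rangle,$$
where $\mathsf a\in\mathsf{Mod}$, $i\in\mathsf{Nom}$, $p\in\mathsf{Prop}$ and $\mathsf c\in\mathsf{Cmp}$. We call $i{:}$ a *jump*. The *equality fragment* $\mathrm{HXPath}^=_{\mathrm D}$ omits $\langle\alpha\neq_{\mathsf c}\beta\rangle$.

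We use the usual Boolean abbreviations, and read $\neg\varphi?$ as $(\neg\varphi)?$. We also set
$$\epsilon:=\top?,\quad \langle\alpha\rangle\varphi:=\langle\alpha\varphi?=_{\mathsf c}\alpha\varphi?\rangle,\quad [\alpha]\varphi:=\neg\langle\alpha\rangle\neg\varphi,\quad @_i\varphi:=\langle i{:}\rangle\varphi,\quad [\alpha=_{\mathsf c}\beta]:=\neg\langle\alpha\neq_{\mathsf c}\beta\rangle.$$
The last abbreviation is not in the equality fragment. In [4], $@_i$ and $\langle\mathsf a\rangle$ are primitive, which makes no difference to our results. We drop the index $\mathsf c$ when only one comparison is used.

**Definition 2.** A *model* is a tuple $\mathfrak M=\langle N,\{R_{\mathsf a}\},\{\approx_{\mathsf c}\},g,V\rangle$. Here $N$ is a non-empty set of nodes, each $R_{\mathsf a}$ is a binary relation on $N$, each $\approx_{\mathsf c}$ is an equivalence relation on $N$, $g:\mathsf{Nom}\to N$, and $V:\mathsf{Prop}\to2^N$. The *$\mathsf c$-value* of a node is its $\approx_{\mathsf c}$-class. Values for different comparisons are regarded as different.

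The path $\mathsf a$ denotes $R_{\mathsf a}$, and $i{:}$ leads from every node to $g(i)$. The test $\varphi?$ is the identity on the nodes satisfying $\varphi$, and $\alpha\beta$ is composition. Let $D_{\mathsf c}(x,\alpha)$ be the set of $\mathsf c$-values of the $\alpha$-successors of $x$. Satisfaction is classical on Boolean connectives, and:

- $x\Vdash p$ iff $x\in V(p)$, and $x\Vdash i$ iff $x=g(i)$;
- $x\Vdash\langle\alpha=_{\mathsf c}\beta\rangle$ iff $D_{\mathsf c}(x,\alpha)\cap D_{\mathsf c}(x,\beta)\neq\emptyset$;
- $x\Vdash\langle\alpha\neq_{\mathsf c}\beta\rangle$ iff $d\neq d'$ for some $d\in D_{\mathsf c}(x,\alpha)$ and $d'\in D_{\mathsf c}(x,\beta)$.

A *model of $\varphi$* is a model with a distinguished node, its *root*, that satisfies $\varphi$.

If both data sets are non-empty, $[\alpha=\beta]$ says that they are the same singleton. We need one known result about the logic.

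**Theorem 3** ([5, Sec. 5]). *$\mathrm{HXPath_D}$ has the finite model property, and its satisfiability problem is in NExpTime.*

**Definition 4.** A *signature* $\sigma$ is a finite set of propositions and nominals. A *$\sigma$-formula* uses only propositions and nominals from $\sigma$, and any modalities and comparisons. A *$\sigma$-separator* of a pair $(\varphi_1,\varphi_2)$ is a $\sigma$-formula $\chi$ s.t. $\varphi_1\to\chi$ and $\chi\to\neg\varphi_2$ are valid. An *interpolant* for $\varphi\to\psi$ is a $\sigma$-separator of $(\varphi,\neg\psi)$, where $\sigma$ consists of the propositions and nominals common to $\varphi$ and $\psi$. *Interpolant existence* for a language asks whether a given implication of that language has an interpolant in that language.

Suppose that $\sigma$ contains all symbols common to $\varphi_1$ and $\varphi_2$. After adding tautologies that mention the symbols of $\sigma$, the interpolants for $\varphi_1\to\neg\varphi_2$ are exactly the $\sigma$-separators. We can therefore work with separators. By Thm. 3, the separators in $\mathrm{HXPath_D}$ are the same if only finite models are admitted.

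**Lemma 5.** *Let $\Xi$ be a finite set of $\sigma$-formulas. If no model of $\varphi_1$ agrees on $\Xi$ with a model of $\varphi_2$, then some Boolean combination of $\Xi$ is a $\sigma$-separator.*

*Proof.* Take the disjunction of the truth assignments to $\Xi$ that occur at roots of models of $\varphi_1$. ∎

Let $\mathrm{tow}(0)=1$ and $\mathrm{tow}(k+1)=2^{\mathrm{tow}(k)}$. The class Tower consists of the problems decidable in time $\mathrm{tow}(f(n))$ for some elementary $f$. Hardness is under elementary reductions, and no Tower-hard problem is elementary [16].

## 3 Stable Labellings

We use a variant of the bisimulations of [10, 1, 5], phrased in terms of labels. Fix a signature $\sigma$ and two models $\mathfrak M_1,\mathfrak M_2$.

**Definition 6.** A *step* is a modality or a jump $i{:}$ with $i\in\sigma$. A *route* from $x_0$ is a sequence $x_0\ell_1x_1\cdots\ell_mx_m$, with $m\ge0$, in which each step $\ell_k$ leads from $x_{k-1}$ to $x_k$. Let $\lambda$ assign labels to the nodes of both models. The *trace* of the route is $\ell_1\lambda(x_1)\cdots\ell_m\lambda(x_m)$.

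For a trace $\pi$, the *data set* $D_{\mathsf c}(x,\pi)$ consists of the $\mathsf c$-values at the ends of the routes from $x$ with trace $\pi$. The labelling $\lambda$ is *stable* if the following hold whenever $\lambda(x)=\lambda(x')$, for all $\mathsf c,\pi,\pi'$.

- **(L1)** $x$ and $x'$ satisfy the same symbols of $\sigma$.
- **(L2)** $D_{\mathsf c}(x,\pi)$ meets $D_{\mathsf c}(x,\pi')$ iff $D_{\mathsf c}(x',\pi)$ meets $D_{\mathsf c}(x',\pi')$.
- **(L3)** $|D_{\mathsf c}(x,\pi)|\le1$ iff $|D_{\mathsf c}(x',\pi)|\le1$.

It is *weakly stable* if (L1) and (L2) hold. The nodes $x,x'$ may lie in the same model. A *(weak) witness* for $(\varphi_1,\varphi_2)$ consists of models $\mathfrak M_e,r_e\Vdash\varphi_e$, for $e=1,2$, and a (weakly) stable labelling with $\lambda(r_1)=\lambda(r_2)$.

Taking $\pi=\pi'$ in (L2), we see that nodes with equal labels realize the same traces. For a set $\Pi$ of traces, let $D_{\mathsf c}(x,\Pi)=\bigcup_{\pi\in\Pi}D_{\mathsf c}(x,\pi)$. Condition (L2) extends to sets of traces. For stable labellings so does (L3), since a union has at most one element iff its non-empty members are singletons that pairwise meet.

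**Lemma 7** (Invariance). *Under a stable labelling, nodes with equal labels satisfy the same $\sigma$-formulas. This remains true if paths may use union $\alpha\cup\beta$ and transitive closure $\alpha^+$. Under a weakly stable labelling, such nodes satisfy the same $\sigma$-formulas of $\mathrm{HXPath}^=_{\mathrm D}$.*

*Proof.* We prove the statement by induction, together with the following one. For each path $\alpha$ over $\sigma$ and each label $\kappa$, there is a set $\Pi$ of traces s.t. the $\alpha$-successors of any node labelled $\kappa$ are the ends of its routes with trace in $\Pi$.

For a step, take all traces of length one with that step. For a test, take the empty trace or nothing, as determined by $\kappa$ and the inductive hypothesis. Composition, union and closure are obtained by concatenating and uniting traces.

Atoms follow from (L1), and equality tests from (L2). Finally, $\langle\alpha\neq_{\mathsf c}\beta\rangle$ holds iff both data sets are non-empty and their union has more than one element. This is preserved by (L2) and (L3). ∎

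The next lemma is the usual joint consistency criterion, as in [12, 6].

**Lemma 8.** *A pair of $\mathrm{HXPath_D}$-formulas has no $\sigma$-separator iff it has a witness. It has no $\sigma$-separator in $\mathrm{HXPath}^=_{\mathrm D}$ iff it has a weak witness.*

*Proof.* A witness excludes separators by Lemma 7. Conversely, suppose there is no separator. Formulas translate into first-order logic. So Lemma 5 and compactness give models of $\varphi_1$ and $\varphi_2$ whose roots agree on all $\sigma$-formulas, and we may take these models to be $\omega$-saturated. Label each node by the set of $\sigma$-formulas it satisfies.

An *approximation* of a trace $\ell_1\Theta_1\cdots\ell_m\Theta_m$ is a path $\ell_1\theta_1?\cdots\ell_m\theta_m?$ with $\theta_k\in\Theta_k$. Let $\lambda(x)=\lambda(x')$, and suppose that $D_{\mathsf c}(x,\pi)$ meets $D_{\mathsf c}(x,\pi')$. Then $x'\Vdash\langle\alpha=_{\mathsf c}\alpha'\rangle$ for all approximations $\alpha,\alpha'$ of $\pi,\pi'$. Labels are closed under conjunction, so saturation gives routes from $x'$ with traces $\pi,\pi'$ and equal end values. This proves (L2). For (L3), argue in the same way with $\langle\alpha\neq_{\mathsf c}\alpha\rangle$.

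For the second statement, use only formulas of $\mathrm{HXPath}^=_{\mathrm D}$ and omit (L3). ∎

Our reductions use one comparison and several modalities. The next lemma transfers them to any $\mathsf{Mod}$ and $\mathsf{Cmp}$. Fix ${\downarrow}\in\mathsf{Mod}$, and a fresh proposition $P_{\mathsf a}$ for each modality $\mathsf a$ of the reduction. Let $\chi^*$ result from $\chi$ by replacing each $\mathsf a$ with ${\downarrow}P_{\mathsf a}?{\downarrow}$. Let $\sigma^*$ be $\sigma$ together with the $P_{\mathsf a}$.

**Lemma 9.** *Let $\sigma$ contain no nominals. If $\chi$ is a $\sigma$-separator of $(\varphi_1,\varphi_2)$, then $\chi^*$ is a $\sigma^*$-separator of $(\varphi_1^*,\varphi_2^*)$. If the first pair has a witness, so does the second.*

*Proof.* For the first claim, define $R_{\mathsf a}$ in any model by the path ${\downarrow}P_{\mathsf a}?{\downarrow}$.

For the second, replace each edge $xR_{\mathsf a}y$ by two $\downarrow$-edges through a new node. The new node satisfies only $P_{\mathsf a}$, has the value of $y$, and has label $(\mathsf a,\lambda(y))$. Make all other modalities empty and all comparisons equal. Then $\chi^*$ holds at an old node iff $\chi$ held there.

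A trace from an old node has the data set of the old trace obtained by contracting the subdivided edges, completing the last edge if necessary. A trace from the new node on $xR_{\mathsf a}y$ likewise has the data set of an old trace from $y$. Traces that do not have these shapes are never realized. The correspondence depends only on labels, so stability is preserved. ∎

## 4 Interpolation without Inequality

The positive result adapts the bisimulation product from modal and hybrid logic [14, 8].

**Theorem 10** (Interpolation). *Let $\varphi,\psi\in\mathrm{HXPath}^=_{\mathrm D}$ contain the same nominals. If $\varphi\to\psi$ is valid, it has an interpolant in $\mathrm{HXPath}^=_{\mathrm D}$.*

*Proof.* Otherwise, $(\varphi_1,\varphi_2)=(\varphi,\neg\psi)$ has a weak witness for the shared signature $\sigma$. Form a model on the pairs $(x_1,x_2)\in N_1\times N_2$ with $\lambda(x_1)=\lambda(x_2)$. Define accessibility relations and comparisons componentwise. Let $i\in\sigma$ name $(g_1(i),g_2(i))$, which is such a pair by (L2). Read the propositions of $\varphi_1$ from the first component, and all others from the second.

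We claim that $(x_1,x_2)$ and $x_e$ satisfy the same subformulas of $\varphi_e$. Atoms follow from (L1). Consider $\langle\alpha=_{\mathsf c}\beta\rangle$, and assume the claim for its tests. Two routes that verify it in the product project to routes that verify it at $x_e$. Conversely, take two routes that verify it at $x_e$. By (L2), the other component has two routes with the same traces and equal end values. Pairing the routes node by node verifies the formula in the product.

Thus $(r_1,r_2)\Vdash\varphi\wedge\neg\psi$, a contradiction. ∎

**Remark 1.** The theorem fails with inequality, even without nominals. The formula $[\mathsf ap?=\mathsf ap?]\wedge[\mathsf a\neg p?=\mathsf a\neg p?]$ allows at most two values among the $\mathsf a$-successors. The formula $\langle\mathsf aq?\neq\mathsf aq?\rangle\wedge\langle\mathsf a\rangle\neg q\wedge\neg\langle\mathsf aq?=\mathsf a\neg q?\rangle$ requires at least three. A witness for this pair consists of a root with two leaves and a root with three leaves, all values distinct, labelled *root* and *leaf*.

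## 5 Undecidability

By the Novikov–Boone construction, there is a finitely presented group $G$ whose word problem is $\Sigma^0_1$-complete [15, Ch. 12]. Present $G$ as a monoid, with a finite set $A$ of generators and relations $w=1$ for $w$ in a finite set $\mathit{Rel}\subseteq A^*$. We assume that each $a\in A$ has a formal inverse $\bar a\in A$ with $\bar aa\in\mathit{Rel}$.

Let $K=\{0\}\cup A$. We use the letters of $A$ as modalities, together with $\mathsf s$ and $\mathsf b_k$ for $k\in K$. Words over $A$ are then paths. Take $\sigma=\emptyset$.

**Definition 11.** For $W\in A^*$, let
$$\theta_0:=i\wedge\neg\langle W=\epsilon\rangle\wedge\bigwedge_{w\in\mathit{Rel}}(\langle w\rangle i\wedge[w]i),\qquad \theta_a:=\langle a\rangle i\wedge[a]i\quad(a\in A),$$
$$\varphi_1:=\bigwedge_{k\in K}\neg\langle\mathsf s\,\neg\theta_k?=\mathsf b_k\rangle,\qquad
\varphi_2:=\bigwedge_{k\in K}\langle\mathsf s\,j?=\mathsf b_k\rangle,\qquad
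\varphi_2':=[\mathsf s\,p?=\mathsf s\,p?]\wedge\bigwedge_{k\in K}\langle\mathsf s\,p?=\mathsf b_k\rangle,$$
where $i,j$ are distinct nominals and $p$ is a proposition.

Say that an $\mathsf s$-successor of the root $r$ *has tag $k$* if its value lies in $D(r,\mathsf b_k)$. Then $\varphi_1$ says that every node with tag $k$ satisfies $\theta_k$. Each of $\varphi_2$ and $\varphi_2'$ implies that some node has all tags.

No node satisfies all the $\theta_k$. Such a node would be its own unique $a$-successor for every $a$, and would then satisfy $\langle W=\epsilon\rangle$. So $\varphi_1\to\neg\varphi_2$ and $\varphi_1\to\neg\varphi_2'$ are valid for every $W$.

**Lemma 12.** *If $W=1$ in $G$, then $(\varphi_1,\varphi_2)$ and $(\varphi_1,\varphi_2')$ have $\sigma$-separators in $\mathrm{HXPath}^=_{\mathrm D}$.*

*Proof.* Suppose that either pair has a weak witness. Let $y$ be an $\mathsf s$-successor of $r_2$ with all tags. By (L2), for each $k$ the root $r_1$ has an $\mathsf s$-successor $y_k$ with tag $k$ and label $\lambda(y)$. Hence $y_k\Vdash\theta_k$, and in particular $y_0=g_1(i)$.

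By Lemma 7, the nodes $y_k$ agree on $\langle u=v\rangle$ for all $u,v\in A^*$. Write $u\sim v$ if they satisfy this formula. The only $a$-successor of $y_a$ is $y_0$. For $w\in\mathit{Rel}$, the only $w$-successor of $y_0$ is $y_0$. Therefore
$$au\sim av\iff u\sim v\quad(a\in A),\qquad\qquad wu\sim v\iff u\sim v\quad(w\in\mathit{Rel}).$$

We show by induction on $u_1$ that $u_1wu_2\sim v$ iff $u_1u_2\sim v$, for all $w\in\mathit{Rel}$ and all $u_2,v$. The base case is the second equivalence. For the inductive step, the two equivalences give, for every $u$,
$$au\sim v\iff\bar aau\sim\bar av\iff u\sim\bar av.$$
Apply this to $u=u_1wu_2$ and to $u=u_1u_2$, and use the inductive hypothesis with $\bar av$ in place of $v$.

So the truth of $u\sim v$ is unchanged when relators are inserted in or deleted from $u$. Since $\epsilon\sim\epsilon$ and $W=1$, we get $W\sim\epsilon$. This contradicts $y_0\Vdash\theta_0$. ∎

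**Lemma 13.** *If $W\neq1$ in $G$, then $(\varphi_1,\varphi_2)$ and $(\varphi_1,\varphi_2')$ have a witness.*

*Proof.* The model $\mathfrak M_1$ contains a root $r$ and two disjoint copies $G,G'$ of the Cayley graph, with edges $zR_a\,za$. These nodes have pairwise distinct values, which we identify with the nodes. Write $z'$ for the copy of $z$ in $G'$.

Put $y_0=1$ and $y_a=a^{-1}$, and let $i$ name $1$. The $\mathsf s$-successors of $r$ are the $y_k$. For each $k$, the $\mathsf b_k$-successors of $r$ are two new leaves, with values $y_k$ and $1'$. The only node with tag $k$ is $y_k$, and it satisfies $\theta_k$. So $r\Vdash\varphi_1$.

The model $\mathfrak M_2$ is a copy of $\mathfrak M_1$ with one more edge, $rR_{\mathsf s}1'$, and with $j$ and $p$ true exactly at $1'$. Its root satisfies $\varphi_2$ and $\varphi_2'$.

Use three labels: *root*, *group* and *leaf*. Leaves realize only the empty trace. At a group node $z$, the realized traces correspond to the words $u\in A^*$ and have data sets $\{zu\}$. Two of these sets meet iff the words are equal in $G$, regardless of $z$. At the roots, the data sets are as follows.

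| Trace | In $\mathfrak M_1$ | In $\mathfrak M_2$ |
|---|---|---|
| empty | $\{r\}$ | $\{r\}$ |
| $\mathsf b_k$ | $\{y_k,1'\}$ | $\{y_k,1'\}$ |
| $\mathsf su$ | $\{y_ku: k\in K\}$ | $\{y_ku: k\in K\}\cup\{u'\}$ |

Since $G$ is non-trivial, some $y_a$ differs from $y_0$. So the sets in the last row are never singletons, and (L3) holds. The extra value $u'$ lies in the set for $\mathsf sv$ only if $u=v$ in $G$. It lies in the set for $\mathsf b_k$ only if $u=1$. In both cases the corresponding sets already meet in $\mathfrak M_1$. Thus (L2) holds. ∎

**Theorem 14** (Undecidability). *Interpolant existence is $\Sigma^0_1$-complete for $\mathrm{HXPath_D}$ and for $\mathrm{HXPath}^=_{\mathrm D}$. Hardness holds for valid implications $\varphi\to\psi$ with one modality, one comparison, no jumps, and a fixed $\psi$, in each of the following cases.*

1. *Both $\varphi$ and $\psi$ are in $\mathrm{HXPath}^=_{\mathrm D}$ and contain one nominal each. Interpolants are taken from either language.*
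2. *$\varphi$ contains one nominal and $\psi$ contains none. The language is $\mathrm{HXPath_D}$.*

*Proof.* For membership, enumerate the candidate interpolants and test them using Thm. 3. For hardness, use $\varphi_1^*\to\neg\varphi_2^*$ in the first case and $\varphi_1^*\to\neg(\varphi_2')^*$ in the second, padded so that the shared signature is $\sigma^*$. By Lemmas 9, 12 and 13, there is an interpolant in $\mathrm{HXPath}^=_{\mathrm D}$ if $W=1$, and none in $\mathrm{HXPath_D}$ if $W\neq1$. Only $\varphi_1$ depends on $W$. ∎

**Corollary 15.** *No computable function of the size of an implication of $\mathrm{HXPath_D}$ bounds the size of its smallest interpolant, when one exists. No algorithm takes a proof of an implication in $\mathbf G$ and decides whether the implication has an interpolant. The same holds for every sound and complete calculus whose proofs can be enumerated.*

*Proof.* A computable bound would allow exhaustive search. Proofs of the valid implications in Thm. 14 can be found by enumeration, so supplying one does not help. ∎

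**Remark 2.** By Lemma 7, the witnesses also exclude interpolants with union and transitive closure. Over arbitrary models, the problem therefore remains undecidable when these operators are added.

## 6 Tower-Hardness

We now work without nominals. We first record a standard encoding of computations.

A *tiling system* consists of a finite set $T$ of tiles, relations $\mathit{Hor},\mathit{Ver}\subseteq T^2$, and a tile $\tau_0$. A *tiling* is a map $f:\mathbb N^2\to T$ with $f(0,0)=\tau_0$, $(f(j,l),f(j+1,l))\in\mathit{Hor}$ and $(f(j,l),f(j,l+1))\in\mathit{Ver}$. It is *$L$-bounded* if $f(j,l)=f(\min(j,L),\min(l,L))$ for all $j,l$.

For $z=(j,l)\in\{0,\dots,L\}^2$, put $z^\rightarrow=(\min(j+1,L),l)$ and $z^\uparrow=(j,\min(l+1,L))$. These two maps commute, and an $L$-bounded tiling respects $\mathit{Hor}$ and $\mathit{Ver}$ along them.

**Lemma 16.** *From a deterministic one-tape Turing machine and an input $w$, one can compute in polynomial time a tiling system with the following properties. If the machine rejects $w$, there is no tiling. If it accepts $w$ within $S$ steps, there is an $(S+|w|+3)$-bounded tiling.*

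*Proof.* Use a one-way infinite tape with a wall symbol at position $0$, which is never visited. Attach the state to the scanned symbol, and let halting configurations repeat.

A tile is a window of three symbols, whose middle symbol does not carry the rejecting state, together with an index in $\{0,\dots,|w|+2,*\}$. A numerical index $k$ forces the middle symbol to be the one at position $k$ of the initial configuration. The relation $\mathit{Hor}$ makes windows overlap, increments a numerical index up to $|w|+2$, and preserves $*$. The relation $\mathit{Ver}$ computes the upper middle symbol from the lower window, preserves the wall, and gives the upper tile index $*$. The tile $\tau_0$ is the initial window at the wall, with index $0$.

The rows of any tiling spell out the computation, so the machine does not reject. If it accepts, the tiling given by its computation is constant in each coordinate from $S+|w|+3$ on. ∎

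### 6.1 Marking

The next construction forces many indistinguishable copies of a structure, so that every node is marked and checked in some copy.

**Definition 17.** Let $\sigma$ be a signature without nominals, and let $p,m\notin\sigma$ be propositions. Let $\beta$ be a $\sigma$-formula, $\alpha_1,\dots,\alpha_n$ paths over $\sigma$, and $\mu_1,\dots,\mu_n$ nominal-free formulas without $p$. Assume that none of them uses the modalities $\mathsf s,\mathsf t$. Their *marking pair* is
$$\varphi_1:=\langle\mathsf s\rangle\beta\wedge\bigwedge_{k=1}^n\big([\mathsf s\alpha_k]\langle\mathsf t\rangle p\wedge[\mathsf s\alpha_k\mathsf t\,p?=\epsilon]\big),$$
$$\varphi_2:=\bigwedge_{k=1}^n\big(\neg\langle\mathsf s\,\neg\mu_k?\,\alpha_k\mathsf t=\epsilon\rangle\wedge\neg\langle\mathsf s\alpha_k\,\neg m?\,\mathsf t=\epsilon\rangle\big).$$

Call a node *tagged* if one of its $\mathsf t$-successors has the value of the root. By $\varphi_1$, every $\mathsf s\alpha_k$-successor of the root is tagged. By $\varphi_2$, if an $\mathsf s$-successor $x$ of the root has a tagged $\alpha_k$-successor $z$, then $x\Vdash\mu_k$ and $z\Vdash m$.

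**Lemma 18.** *Let $\mathfrak X,x\Vdash\beta$, where $\mathfrak X$ has no $\mathsf s$- or $\mathsf t$-edges. Let $Z$ be the set of all $\alpha_k$-successors of $x$, for $1\le k\le n$, and assume $Z\neq\emptyset$. Suppose that for each $z\in Z$ we can change the valuation outside $\sigma$ to obtain a model $\mathfrak X_z$ in which $z\Vdash m$, and $x\Vdash\mu_k$ whenever $z$ is an $\alpha_k$-successor of $x$.*

*Then the marking pair has a witness. Its models are finite and acyclic if $\mathfrak X$ is. This also holds when paths use union and transitive closure.*

*Proof.* Take three new values $0,1,2$. For $\mathfrak M_1$, add to $\mathfrak X$ a root with value $0$ and an $\mathsf s$-edge to $x$. Give each $y\in Z$ two new leaves as $\mathsf t$-successors, with values $0$ and $1$. Make $p$ true exactly at the leaves with value $0$.

For $\mathfrak M_2$, take disjoint copies of the $\mathfrak X_z$, where all copies of a node have the value it had in $\mathfrak X$. Add a root with value $0$ and $\mathsf s$-edges to all copies of $x$. In $\mathfrak X_z$, give each $y\in Z$ two new leaves as $\mathsf t$-successors. Their values are $0,1$ if $y=z$, and $2,1$ otherwise. The only tagged node of $\mathfrak X_z$ is $z$. So the two roots satisfy $\varphi_1$ and $\varphi_2$.

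Label the roots *root*, the new leaves *leaf*, and each copy of a node $y$ of $\mathfrak X$ by $y$. Nodes with equal labels realize the same traces. From a root or a copied node, a realized trace without $\mathsf t$ has a singleton data set, determined by the labels. A realized trace ending in $\mathsf t$ has as data set a subset of $\{0,1,2\}$ that contains $1$ and another value. From either root, this subset contains $0$. These facts give (L2) and (L3). ∎

### 6.2 Nested Sets

As in Stockmeyer's nested counters [17], each level of depth provides exponentially more names than the one below. Marking forces nodes with the same name to have the same value.

**Definition 19.** Fix a tiling system and $n\ge1$. Let $\sigma=T\cup\{b_1,b_2,b_3,b_4\}$, and let $m,o,m_h,m_v$ be further propositions. Use modalities $\mathsf a,\mathsf h,\mathsf v$, and put $\alpha_k=\mathsf a^{n+1-k}$ for $0\le k\le n$. The $\alpha_k$-successors of a node are its nodes of *level $k$*, and those of level $n$ are its *cells*.

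The formula $\beta$ is the conjunction of:

- **(B1)** $[\alpha_0]\bigvee_lb_l\wedge\bigwedge_l[\alpha_0b_l?=\alpha_0b_l?]$;
- **(B2)** $\langle\mathsf a\rangle\tau_0\wedge[\mathsf a]\big(\langle\mathsf h\rangle\top\wedge\langle\mathsf v\rangle\top\wedge\bigvee_{\tau\in T}\tau\big)$;
- **(B3)** $\bigwedge_{(\tau,\tau')\notin\mathit{Hor}}\neg\langle\mathsf a\tau?\mathsf h=\mathsf a\tau'?\rangle\wedge\bigwedge_{(\tau,\tau')\notin\mathit{Ver}}\neg\langle\mathsf a\tau?\mathsf v=\mathsf a\tau'?\rangle$.

For $1\le k\le n$, the formula $\mu_k$ is the conjunction of:

- **(M1)** $[\alpha_km?=\alpha_km?]$;
- **(M2)** $[\alpha_k](\neg m\to\langle\mathsf a\rangle o)\wedge\neg\langle\alpha_k\,\neg m?\,\mathsf a\,o?=\alpha_k\,m?\,\mathsf a\rangle$.

The formula $\mu_n$ has two more conjuncts:

- **(M3)** $\neg\langle\mathsf am?=\mathsf a\neg m?\rangle$;
- **(M4)** $\langle\mathsf a\rangle m_h\wedge\langle\mathsf a\rangle m_v\wedge[\mathsf am?\mathsf h=\mathsf am_h?]\wedge[\mathsf am?\mathsf v=\mathsf am_v?]\wedge[\mathsf am_h?\mathsf v=\mathsf am_v?\mathsf h]$.

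Let $(\varphi_1,\varphi_2)$ be the marking pair of $\beta$, $\alpha_1,\dots,\alpha_n$ and $\mu_1,\dots,\mu_n$.

By (M2), every unmarked node of level $k$ has a child that distinguishes it from all marked nodes of that level.

**Lemma 20.** *If $(\varphi_1,\varphi_2)$ has a witness, then there is a tiling.*

*Proof.* Let $x$ be an $\mathsf s$-successor of $r_1$ satisfying $\beta$. Call a node of either model a *twin* if its label is $\lambda(x)$. Every twin satisfies $\beta$ by Lemma 7. Let $\Pi_k(\kappa)$ be the set of traces with $n+1-k$ steps, all equal to $\mathsf a$, and with last label $\kappa$. We prove two claims by induction on $k$.

1. $|D(x,\Pi_k(\kappa))|\le1$. By stability, the same then holds at every twin.
2. If $k\ge1$ and this set is non-empty, there is a twin that satisfies $\mu_k$ and whose level-$k$ nodes with label $\kappa$ all satisfy $m$.

**Base Case.** Claim 1 follows from (B1) and (L1).

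**Inductive Step.** Let $z$ be a level-$k$ node of $x$ with label $\kappa$. By $\varphi_1$, it is tagged. Apply (L2) at the roots to the empty trace and to the trace of a route through $x$ and $z$ to the tag. We obtain a twin $x'$, which is an $\mathsf s$-successor of $r_2$, with a tagged level-$k$ node $z'$ labelled $\kappa$. By $\varphi_2$, we have $x'\Vdash\mu_k$ and $z'\Vdash m$.

Suppose that some level-$k$ node $z''$ of $x'$ has label $\kappa$ and is unmarked. By (M2), it has an $\mathsf a$-successor $y''$ satisfying $o$. Since $\lambda(z')=\lambda(z'')$, the node $z'$ has an $\mathsf a$-successor $y'$ with $\lambda(y')=\lambda(y'')$. Both $y'$ and $y''$ have level $k-1$, so they have the same value by the inductive hypothesis. This contradicts the second part of (M2), and proves Claim 2. Now (M1) gives Claim 1 at $x'$, and hence at $x$.

**The Tiling.** For each label $\kappa$ of a cell of $x$, let $x_\kappa$ be a twin given by Claim 2 for $k=n$. At $x_\kappa$, the cells labelled $\kappa$ have exactly one value. By (B2) and (M4), the same is true of their $\mathsf h$-successors and of their $\mathsf v$-successors. By stability, this holds at every twin. Call the three values at $x$ respectively $\mathrm{id}(\kappa)$, $\mathrm{east}(\kappa)$ and $\mathrm{north}(\kappa)$. By (L2), equalities between such values can be checked at any twin.

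Suppose $\mathrm{id}(\kappa)=\mathrm{id}(\kappa')$. By (M3), the cells of $x_\kappa$ labelled $\kappa'$ are marked. So (M4) gives $\mathrm{east}(\kappa)=\mathrm{east}(\kappa')$ and $\mathrm{north}(\kappa)=\mathrm{north}(\kappa')$.

Next, let $\kappa_1$ and $\kappa_2$ be the labels of cells of $x_\kappa$ that satisfy $m_h$ and $m_v$. By (M4),
$$\mathrm{id}(\kappa_1)=\mathrm{east}(\kappa),\qquad\mathrm{id}(\kappa_2)=\mathrm{north}(\kappa),\qquad\mathrm{north}(\kappa_1)=\mathrm{east}(\kappa_2).$$
Thus east and north induce two commuting maps on the set of values of the cells of $x$.

Start from a cell satisfying $\tau_0$, and put $f(0,0)=\tau_0$. For every other $(j,l)$, choose a cell whose value is reached by $j$ moves east and $l$ moves north, and let $f(j,l)$ be a tile true there. By (B3), $f$ is a tiling. ∎

Let $U_0=\{1,2,3,4\}$, and let $U_{k+1}$ consist of the subsets of $U_k$ of size $|U_k|/2$. The sizes $4,6,20,\dots$ are even, and $|U_{k+1}|\ge2^{|U_k|/2}$. It follows that $|U_{k+2}|\ge2^{|U_k|}$, checking $k=0,1$ directly. Hence $|U_{2k}|\ge\mathrm{tow}(k)$.

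**Lemma 21.** *If there is an $L$-bounded tiling $f$ with $(L+1)^2\le|U_n|$, then $(\varphi_1,\varphi_2)$ has a witness.*

*Proof.* Identify $C=\{0,\dots,L\}^2$ with a subset of $U_n$. The model $\mathfrak X$ is the disjoint union of $\{x\},C,U_{n-1},\dots,U_0$, with all values distinct. Its $\mathsf a$-edges lead from $x$ to the members of $C$, and from each set to its elements. Each $z\in C$ has an $\mathsf h$-edge to $z^\rightarrow$, has a $\mathsf v$-edge to $z^\uparrow$, and satisfies exactly the tile $f(z)$. The proposition $b_l$ holds exactly at $l\in U_0$. Then $x\Vdash\beta$.

Let $z$ have level $k\ge1$. Make $m$ true exactly at $z$, and $o$ exactly on $U_{k-1}\setminus z$. If $k=n$, make $m_h$ and $m_v$ true exactly at $z^\rightarrow$ and $z^\uparrow$. Any other node of level $k$ is a set of the same size as $z$, so it has an element outside $z$. This gives (M2), and the other conjuncts of $\mu_k$ are immediate. Apply Lemma 18. ∎

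**Theorem 22.** *Interpolant existence for $\mathrm{HXPath_D}$ is Tower-hard, already for implications with no nominals, one modality and one comparison. The size of their smallest interpolants has no elementary bound.*

*Proof.* Take a problem in Tower, and a machine that decides it in $S=\mathrm{tow}(f(|w|))$ steps, with $f$ elementary. Given $w$, choose $n$ elementary in $|w|$ with $|U_n|\ge(S+|w|+4)^2$. By Lemmas 16, 20 and 21, the marking pair has a witness iff $w$ is accepted. Now use Lemmas 8 and 9, and the closure of Tower under complement.

An elementary bound on interpolants would, by Thm. 3, give an elementary decision procedure. ∎

## 7 Decidability with Shared Nominals

Fix $\varphi_1,\varphi_2$ and a signature $\sigma$ containing all their nominals. Put $I=\sigma\cap\mathsf{Nom}$. Let $n$ bound $|\sigma|$ and the lengths of $\varphi_1,\varphi_2$, with abbreviations expanded.

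Cutting models at depth $n$ is not enough. A formula can jump to a nominal, find a node there by its value, and repeat this any number of times. We therefore summarize, by finitely many colours, what the nominals see of a value. The colours are pairs of sets, like the mosaics of [12, 6]. We then close the models under permutations of values, so that jumps reveal nothing about a value beyond its colour.

Call a node *named* if it satisfies $\nu:=\bigvee_{i\in I}i$. Let $\Gamma$ be the set of paths consisting of at most $n$ modalities, possibly preceded by a jump to a nominal of $I$. A node is *accessible* if a path in $\Gamma$ leads to it from the root. Its values are then also called accessible.

Regard path expressions as words of steps and tests. Let $B_e$ be the set of suffixes of the paths compared in $\varphi_e$, together with the empty word. The *$e$-profile* of a $\mathsf c$-value $d$ is
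$$\{(i,\beta)\in I\times B_e : d\in D_{\mathsf c}(g(i),\beta)\}.$$
For $P\subseteq I\times B_e$, let $\mathrm{prof}^e_{\mathsf c,P}$ say that the $\mathsf c$-value of the current node has $e$-profile $P$. It is a Boolean combination of the formulas $\langle\epsilon=_{\mathsf c}i{:}\beta\rangle$.

**Definition 23.** A *colour* is a triple $q=(\mathsf c,\mathcal P_1,\mathcal P_2)$, where $\mathcal P_e$ is a set of subsets of $I\times B_e$. We treat the colours as a set $Q$ of fresh propositions.

We define types and words by recursion on $k$. A *$k$-word* is a path
$$\mathsf a_1(\neg\nu\wedge\theta_1)?\cdots\mathsf a_m(\neg\nu\wedge\theta_m)?,$$
where $0\le m\le k$ and each $\theta_l$ is a $(k-l)$-type. A *$k$-type* is a conjunction that chooses a truth value for:

- each symbol of $\sigma\cup Q$;
- each formula $\langle\mathsf a\rangle i$ with $i\in I$;
- each equality and inequality test between two $k$-words.

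The set $\Xi$ consists of the $n$-types $\theta$, the formulas $@_i\theta$ for $i\in I$, and the formulas $\langle\gamma q?\neq_{\mathsf c}\gamma'q?\rangle$. Here $\gamma,\gamma'\in\Gamma$, and $q$ is a colour with first component $\mathsf c$.

The formula $\Omega_e$ is the conjunction of the following, for all such $\gamma,\gamma',\mathsf c,q$, all $i\in I$, all $P\subseteq I\times B_e$ and all $n$-words $\omega$.

- **(C1)** $\neg\langle\gamma q?=_{\mathsf c}\gamma'\neg q?\rangle$ and $[\gamma](\text{exactly one colour with first component }\mathsf c\text{ holds})$.
- **(C2)** $\langle\gamma\rangle(q\wedge\mathrm{prof}^e_{\mathsf c,P})\wedge\langle i{:}\omega\rangle q\to\langle i{:}\omega\rangle(q\wedge\mathrm{prof}^e_{\mathsf c,P})$.

Every node has exactly one $k$-type. Under (C1), every accessible value has exactly one colour.

**Lemma 24.** *If $(\varphi_1,\varphi_2)$ has a witness, then $\varphi_1\wedge\Omega_1$ and $\varphi_2\wedge\Omega_2$ have models that agree on $\Xi$.*

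*Proof.* Take a witness. In each model, the data set of a trace that begins with a jump does not depend on the starting node. The *view* of a $\mathsf c$-value $d$ consists of $\mathsf c$ and the set of such traces whose data sets contain $d$. Apply (L2) with one of the traces empty. It shows that the view of the $\mathsf c$-value of a node depends only on the label of the node.

Give $d$ the colour $(\mathsf c,\mathcal P_1,\mathcal P_2)$, where $\mathcal P_e$ is the set of $e$-profiles of the accessible values of $\mathfrak M_e$ with the same view as $d$. Make each node satisfy exactly the colours of its values. Colours depend only on views, so $\lambda$ is stable for $\sigma\cup Q$. Hence the roots agree on $\Xi$. Condition (C1) is clear.

For (C2), suppose that an accessible value of $\mathfrak M_e$ has colour $q=(\mathsf c,\mathcal P_1,\mathcal P_2)$ and $e$-profile $P$. Then $P\in\mathcal P_e$. Suppose also that some $d\in D_{\mathsf c}(r_e,i{:}\omega)$ has colour $q$. By the definition of the colour of $d$, some value $d'$ of $\mathfrak M_e$ has the view of $d$ and has $e$-profile $P$. By the proof of Lemma 7, $D_{\mathsf c}(r_e,i{:}\omega)$ is a union of data sets of traces that begin with a jump. So it contains $d'$, which also has colour $q$. ∎

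**Lemma 25.** *If $\varphi_1\wedge\Omega_1$ and $\varphi_2\wedge\Omega_2$ have models that agree on $\Xi$, then $(\varphi_1,\varphi_2)$ has a witness.*

*Proof.* We transform each of the given models $\mathfrak M_e,r_e$ into a model $\mathfrak M_e'$.

**Construction.** Let $H_e$ be the group of permutations of the accessible values of $\mathfrak M_e$ that preserve colours and $e$-profiles. For $i\in I$ and $\beta\in B_e$, the set $D_{\mathsf c}(g(i),\beta)$ consists of accessible values. It is invariant under $H_e$, by the definition of profiles. In particular, $H_e$ fixes the values of named nodes.

A *branch* is a route $\rho=x_0\mathsf a_1x_1\cdots\mathsf a_mx_m$ with $m\le n$, where $x_0$ is the root or is named, and $x_1,\dots,x_m$ are unnamed. Write $|\rho|=m$. The nodes of $\mathfrak M_e'$ are the pairs $(\rho,\eta)$, with $\rho$ a branch and $\eta\in H_e$. For a named node $y$, all pairs $(y,\eta)$ are identified and written $y$.

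Let $\rho$ end in $x$. The node $(\rho,\eta)$ satisfies the same propositions as $x$, and its values are the images under $\eta$ of those of $x$. If $|\rho|<n$ and $xR_{\mathsf a}y$, then $(\rho,\eta)$ has an $\mathsf a$-edge to $y$ if $y$ is named, and to $(\rho\,\mathsf a\,y,\eta)$ otherwise. A named node thus has outgoing edges for every $\eta$. Nominals of $I$ name the same nodes as before, and the root is $(r_e,\mathrm{id})$.

**Truth.** Let $X=(\rho,\eta)$, with $\rho$ ending in $x$. Consider subformulas $\chi$ of $\varphi_e$ and paths $\beta\in B_e$, of length at most $n-|\rho|$. We show by induction on length that
$$X\Vdash\chi\iff x\Vdash\chi,\qquad\qquad D_{\mathsf c}(X,\beta)=\eta\big(D_{\mathsf c}(x,\beta)\big).$$
Atoms, Boolean connectives, the empty path, and paths beginning with a test are immediate. Comparisons follow from the claim for paths, since $\eta$ is injective. If $\beta=i{:}\beta'$, both sides equal $D_{\mathsf c}(g(i),\beta')$, by the inductive hypothesis and invariance.

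Let $\beta=\mathsf a\beta'$, so that $|\rho|<n$. For a fixed $\eta$, each $\mathsf a$-successor $y$ of $x$ contributes $\eta(D_{\mathsf c}(y,\beta'))$ to the left side. This follows from the inductive hypothesis, and from invariance when $y$ is named. The union of the contributions is $\eta(D_{\mathsf c}(x,\beta))$. If $X$ is named, we also take the union over all $\eta$, which by invariance changes nothing.

So $\mathfrak M_e'$ is a model of $\varphi_e$.

**Stability.** Label $X=(\rho,\eta)$ by $|\rho|$ and the $(n-|\rho|)$-type, in $\mathfrak M_e$, of the end $x$ of $\rho$. Then (L1) holds. By agreement on $\Xi$, the two roots have the same label, and so do the two nodes named by each $i\in I$. Write $[q]$ for the set of accessible values of colour $q$ in the model at hand.

Call a trace *local* if it contains no jump and no label of a named node. A local trace $\pi$ can be realized from $X$ only if its labels have first components $|\rho|+1,|\rho|+2,\dots$. It then corresponds to an $(n-|\rho|)$-word $\hat\pi$, and is realized iff $x$ has a $\hat\pi$-successor. This is recorded in the label of $X$. All its $\mathsf c$-values have one colour $q$, which is given by its last label, or by the label of $X$ if $\pi$ is empty. For a realized local trace there are two cases.

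- **(a)** If $X$ is unnamed, then $D_{\mathsf c}(X,\pi)=\eta(D_{\mathsf c}(x,\hat\pi))\subseteq[q]$.
- **(b)** If $X$ is named, then $D_{\mathsf c}(X,\pi)=\bigcup_{\eta\in H_e}\eta(D_{\mathsf c}(x,\hat\pi))=[q]$.

For the last equality, take $d\in[q]$. By (C2), the set $D_{\mathsf c}(x,\hat\pi)$ contains a value with the colour and profile of $d$. Some element of $H_e$ maps that value to $d$.

A non-local trace splits at its named nodes into local pieces. Each such node is entered by a jump, or by an edge whose existence is recorded in the preceding label. So the label of $X$ determines whether the trace is realized. If it is, its data set is that of its last piece, which is a full class $[q]$ by (b).

Every non-empty data set from $X$ is therefore a full class $[q]$ or a subset of $[q]$ as in (a). The label of $X$ and the trace determine which case applies, and they determine $q$. For sets as in (a), the type of $x$ records which pairs meet and which sets are singletons. A full class meets another non-empty data set iff their colours coincide. Finally, $[q]$ has more than one element iff some $\langle\gamma q?\neq_{\mathsf c}\gamma'q?\rangle$ holds at $r_e$, and the two models agree on these formulas. Thus (L2) and (L3) hold. ∎

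**Theorem 26** (Shared Nominals). *Interpolant existence for $\mathrm{HXPath_D}$ is Tower-complete on implications whose two sides contain the same nominals.*

*Proof.* Hardness is Thm. 22. By Lemmas 8, 24 and 25, there is no $\sigma$-separator iff, for some truth assignment $\xi$ to $\Xi$, both $\varphi_1\wedge\Omega_1\wedge\xi$ and $\varphi_2\wedge\Omega_2\wedge\xi$ are satisfiable.

The number of colours is doubly exponential in a polynomial in $n$. Passing from $k$-types to $(k+1)$-types costs a bounded number of exponentials. So $\Xi$, $\Omega_1$ and $\Omega_2$ can be written down in time $\mathrm{tow}(O(n))$. By Thm. 3, all assignments can be tested within a bound of the same form. ∎

An *explicit $\sigma$-definition* of a proposition $p$ relative to a formula $\theta$ is a $\sigma$-formula $\chi$ s.t. $\theta\to(p\leftrightarrow\chi)$ is valid.

**Corollary 27.** *Given $\theta$, $p$ and $\sigma$, the existence of an explicit $\sigma$-definition in $\mathrm{HXPath_D}$ is $\Sigma^0_1$-complete. It is Tower-complete if $\sigma$ must contain all nominals of $\theta$.*

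*Proof.* The explicit definitions are the $\sigma$-separators of $(\theta\wedge p,\theta\wedge\neg p)$. Conversely, the $\sigma$-separators of $(\varphi_1,\varphi_2)$ are the explicit definitions of a fresh $p$ relative to $(p\wedge\varphi_1)\vee(\neg p\wedge\varphi_2)$. The proofs of Thms. 14 and 26 apply to separators. ∎

## 8 The Descendant Axis

Let $\mathrm{XPath}_{\mathrm D}^{+}$ be the nominal-free language with one modality $\downarrow$ and one comparison, extended with the paths ${\downarrow}^+$ and $\alpha\cup\beta$. A *finite data tree* is a model in which $R_\downarrow$ is the child relation of a finite tree. This is downward XPath with equality and inequality tests, and its satisfiability problem over finite data trees is decidable [9].

**Theorem 28.** *Interpolant existence for $\mathrm{XPath}_{\mathrm D}^{+}$ is undecidable, both over finite data trees and over arbitrary models.*

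*Proof.* Fix a tiling system, and let $\sigma=T\cup\{P_{\mathsf s},P_{\mathsf t},P_{\mathsf h},P_{\mathsf v}\}$. For $\ell\in\{\mathsf s,\mathsf t,\mathsf h,\mathsf v\}$, write $\ell$ for the path ${\downarrow}P_\ell?$. Put
$$\mathsf d:={\downarrow}^+(P_{\mathsf h}\vee P_{\mathsf v})?,\qquad\hat{\mathsf h}:=\mathsf h\cup(\neg\langle\mathsf h\rangle\top)?,\qquad\hat{\mathsf v}:=\mathsf v\cup(\neg\langle\mathsf v\rangle\top)?.$$
Every node has an $\hat{\mathsf h}$-successor and a $\hat{\mathsf v}$-successor. Let $(\varphi_1,\varphi_2)$ be the formulas of Def. 17 for $n=1$, $\alpha_1=\mathsf d$, and
$$\begin{aligned}
\beta:={}&\langle\mathsf h\rangle\tau_0\wedge[\mathsf h=\mathsf h]\wedge\bigwedge_{\tau\in T}\neg\langle\mathsf d\tau?=\mathsf d\neg\tau?\rangle\wedge[\mathsf d]\Big(\langle\hat{\mathsf h}\hat{\mathsf v}=\hat{\mathsf v}\hat{\mathsf h}\rangle\wedge\bigvee_{\tau\in T}\tau\Big)\\
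&\wedge\bigwedge_{(\tau,\tau')\notin\mathit{Hor}}[\mathsf d]\neg(\tau\wedge\langle\hat{\mathsf h}\rangle\tau')\wedge\bigwedge_{(\tau,\tau')\notin\mathit{Ver}}[\mathsf d]\neg(\tau\wedge\langle\hat{\mathsf v}\rangle\tau'),\\
\mu_1:={}&\neg\langle\mathsf dm?=\mathsf d\neg m?\rangle\wedge[\mathsf dm?\hat{\mathsf h}=\mathsf dm?\hat{\mathsf h}]\wedge[\mathsf dm?\hat{\mathsf v}=\mathsf dm?\hat{\mathsf v}].
\end{aligned}$$
No decidable set separates the accepting pairs of a machine and an input from the rejecting ones. By Lemma 16, it is therefore enough to prove two claims.

**Claim 1.** *If there is an $L$-bounded tiling, there is no $\sigma$-separator over finite data trees.*

First treat $\mathsf s,\mathsf t,\mathsf h,\mathsf v$ as modalities, and $\mathsf d$ as $(\mathsf h\cup\mathsf v)^+$. Let $\mathfrak X$ consist of the tiled square $\{0,\dots,L\}^2$ and a node $x$ with an $\mathsf h$-edge to $(0,0)$. All values are distinct. Each node $z$ of the square has an $\mathsf h$-edge to $z^\rightarrow$ and a $\mathsf v$-edge to $z^\uparrow$, except that loops are omitted. On the square, $\hat{\mathsf h}$ and $\hat{\mathsf v}$ then denote the maps $z\mapsto z^\rightarrow$ and $z\mapsto z^\uparrow$.

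We have $x\Vdash\beta$, and making $m$ true at any single node of the square gives $x\Vdash\mu_1$. Lemma 18 yields a witness whose models are finite and acyclic. Unravel them from their roots, keeping values and propositions. Record the modality $\ell$ of each edge by making $P_\ell$ true at its target, and add $\ell$ to the label of the target.

Unravelling preserves data sets, so we obtain two finite data trees with a stable labelling. The $\mathsf s$-edges leave only the roots, and the $\mathsf t$-edges end in leaves. So the two readings of $\mathsf d$ agree below the roots, and the trees are models of $\varphi_1$ and $\varphi_2$. Lemma 7 proves the claim.

**Claim 2.** *If there is no tiling, there is a $\sigma$-separator over arbitrary models.*

The logic is not compact, so we use Lemma 5 directly. By Kőnig's lemma, some square $\{0,\dots,L\}^2$ has no tiling with $\tau_0$ at the origin. Let $Y$ be the set of paths $\mathsf hw$, where $w$ is a word of length at most $2L$ over $\{\hat{\mathsf h},\hat{\mathsf v}\}$. In every model, each path in $Y$ is contained in $\mathsf d$. Let $\Xi$ consist of the formulas
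$$\langle\mathsf s\,\theta?\,u\,\mathsf t=\epsilon\rangle,$$
where $u\in Y$, and $\theta$ is a conjunction that chooses a truth value for each $[u_1=u_2]$ with $u_1,u_2\in Y$.

Suppose that $r_1\Vdash\varphi_1$ and $r_2\Vdash\varphi_2$ agree on $\Xi$. Let $x$ be an $\mathsf s$-successor of $r_1$ satisfying $\beta$, and let $\theta$ be the conjunction true at $x$. Write $u\equiv u'$ if $x\Vdash[u=u']$. The sets $D(x,u)$ with $u\in Y$ are non-empty, so $u\equiv u'$ says that the two sets are the same singleton. We show that
$$u\equiv u'\ \text{ implies }\ u\ell\equiv u'\ell,\qquad\text{for }\ell\in\{\hat{\mathsf h},\hat{\mathsf v}\}\text{ with }u\ell,u'\ell\in Y.\tag{$*$}$$

By $\varphi_1$, the formula $\langle\mathsf s\,\theta?\,u\,\mathsf t=\epsilon\rangle$ holds at $r_1$, and hence at $r_2$. So $r_2$ has an $\mathsf s$-successor $x'\Vdash\theta$ with a tagged $u$-successor $z'$. By $\varphi_2$, we have $x'\Vdash\mu_1$ and $z'\Vdash m$. Since $\theta$ contains $[u=u]$ and $[u=u']$, all $u$- and $u'$-successors of $x'$ have the value of $z'$. By $\mu_1$ they are all marked, and so $x'\Vdash[u\ell=u'\ell]$. This formula is decided by $\theta$, so it holds at $x$. This proves $(*)$.

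From $[\mathsf h=\mathsf h]$ and $(*)$, every $D(x,u)$ with $u\in Y$ is a singleton. Then $\beta$ gives $u\hat{\mathsf h}\hat{\mathsf v}\equiv u\hat{\mathsf v}\hat{\mathsf h}$ whenever these paths are in $Y$. By $(*)$ again, the value reached by $\mathsf hw$ depends only on the numbers of occurrences of $\hat{\mathsf h}$ and $\hat{\mathsf v}$ in $w$. By $\beta$, this value determines which tiles hold at the nodes reached.

For $j,l\le L$, let $f(j,l)$ be a tile true at the $\mathsf h\hat{\mathsf h}^j\hat{\mathsf v}^l$-successors of $x$, with $f(0,0)=\tau_0$. The last two conjuncts of $\beta$ show that $f$ tiles the square, a contradiction. So Lemma 5 gives a separator. ∎

## 9 Final Remarks

In $\mathrm{HXPath_D}$, interpolation has two independent obstacles. When all nominals are shared, inequality tests destroy the interpolation property and make interpolant existence Tower-complete. Hidden nominals make the problem undecidable, with or without inequality. If both obstacles are absent, every valid implication has an interpolant.

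Some questions remain open. The proof of Thm. 10 is semantic, and it would be useful to extract its interpolants from sequent proofs, with a bound on their size. For the equality fragment, we have not settled the case in which only one side has hidden nominals, nor the nominal-free case with the descendant axis.
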